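\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cost}{\mathrm{Cost}}

\title{A Closed Form for the Cost of $\ell_0$ Segmentation\\ After a Shift in Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact test for a changepoint found by $\ell_0$ segmentation requires the optimal
segmentation cost along a whole line of perturbed datasets. The main computational theorem of
Jewell, Fearnhead and Witten expresses this cost as a minimum of linearly many piecewise quadratic
functions, obtainable in quadratically many operations. Their proof runs a dynamic program on
functions of two variables. We prove the theorem by writing the functions down. If a segmentation
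is cut at its \emph{first} changepoint in the perturbed block, then the perturbation merely
translates everything after the cut. The resulting identity needs no induction, and computing it
needs only ordinary dynamic programming on the observed data, with no functional pruning. It also
bounds the number of quadratic pieces, which the original proof leaves open.
\end{abstract}

\section{Introduction}

Once a changepoint has been detected in a time series, one usually wants to know how strong the
evidence for it is. We study this question in the model
\begin{equation}
Y_t=\mu_t+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathrm N(0,\sigma^2),
\qquad t=1,\ldots,T,
\label{eq:model}
\end{equation}
with $\mu$ piecewise constant and $\sigma$ known. The data choose the location to be tested, so a
classical test is invalid. Selective inference repairs this by conditioning on the choice
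\citep{fithian,lee}; \citet{hyun} carry this out for binary segmentation and related methods.

For $\ell_0$ segmentation, the first such test is due to \citet{jfw}. Their paper has two
theorems. The first is a standard reduction of the $p$-value to a line of perturbed datasets
$y'(\phi)$, $\phi\in\mathbb R$. The second, which is our subject, computes the cost of segmenting
$y'(\phi)$ for all $\phi$ at once.

Later work either uses this computation or takes a similar route. \citet{carrington} call it
repeatedly in order to condition on less information. \citet{chen} adapt its recursion to
calcium imaging. \citet{duy} give a different dynamic program, which carries along the
segmentations that are optimal for some $\phi$. The simplest proof of the theorem that we know of
remains the original one, whose recursion is stated compactly in Proposition~4 of \citet{chen}.
That proof is not long, but it has three complications:
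\begin{enumerate}
\item The dynamic program must be rebuilt for functions of two variables, with a merging step
that stops the number of functions from doubling at each timepoint.
\item The functions are known only implicitly. Each is a lower envelope formed from all of its
predecessors, and storing it relies on functional pruning \citep{rigaill,maidstone}.
\item The number of pieces in these nested envelopes is not bounded.
\end{enumerate}

All three come from grouping segmentations by their last changepoint. In this paper, we group
them by their first changepoint in the perturbed block. Beyond that point all observations are
shifted by the same amount, and the fitted levels can absorb the shift. This gives the theorem at
full strength from a single identity, and $\phi$ never enters the dynamic program. Translation
invariance already appears in Proposition~5 of \citet{jfw}, where it is applied to the one
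segmentation that was selected. Our contribution is to apply it to all segmentations at once.

Section~\ref{sec:background} recalls the test and the existing proof. Section~\ref{sec:main}
states the theorem in closed form, and Section~\ref{sec:S} deduces worst-case bounds for the test.
Section~\ref{sec:discussion} discusses scope. Proofs are in the Supplementary Materials; the new
proof is Section~\ref{sec:proof-main}.

\section{Background}
\label{sec:background}

\subsection{Estimating changepoints by $\ell_0$ segmentation}
\label{sec:l0}

Fix $\lambda\ge0$. A \emph{fit} to a stretch of data $x_{p:q}=(x_p,\ldots,x_q)$ consists of a set
of changepoints in $\{p,\ldots,q-1\}$ and an arbitrary real level for each resulting segment. A
changepoint at $t$ separates $x_t$ from $x_{t+1}$. The cost of a fit is half its residual sum of
squares, plus $\lambda$ for each changepoint. The $\ell_0$ estimate $\M(y)$ is the set of
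changepoints of a cheapest fit to $y=y_{1:T}$.

Let $\cost(x_{p:q};u)$ be the least cost of a fit whose last level is $u$, with value $0$ for an
empty stretch. Then $\cost(x_p;u)=\frac12(x_p-u)^2$. For $q>p$, either $q-1$ is not a changepoint
or it is, and so
\begin{equation}
\cost(x_{p:q};u)=\min\Big\{\cost(x_{p:(q-1)};u),\ \lambda+\min_v\cost(x_{p:(q-1)};v)\Big\}
+\tfrac12(x_q-u)^2 .
\label{eq:op}
\end{equation}
This is optimal partitioning \citep{jackson}, in the form used by \citet{maidstone}.

We store a function as a \emph{list} of quadratics whose minimum it is. Since the inner minimum in
\eqref{eq:op} is a number, an update appends one constant to the list and then adds a square to
every entry. Thus $\cost(x_{p:q};\cdot)$ is a list of $q-p+1$ strictly convex quadratics.

\subsection{Existing tests for a change in mean}

Take integers $0\le a<b<c\le T$, and put $n=b-a$ and $\tilde n=c-b$. Let $\nu_t$ equal $1/n$ for
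$a<t\le b$, $-1/\tilde n$ for $b<t\le c$, and $0$ otherwise. Write
$\M(y)=\{\hat\tau_1<\cdots<\hat\tau_{\hat K}\}$, $\hat\tau_0=0$ and $\hat\tau_{\hat K+1}=T$.
\citet{jfw} test $H_0:\nu^\top\mu=0$ conditionally on an event $Y\in E$, in two versions:
\begin{align}
(a,b,c)&=(\hat\tau_{j-1},\hat\tau_j,\hat\tau_{j+1}), & E&=\{x:\M(x)=\M(y)\};
\label{eq:neighbors}\\
(a,b,c)&=(\hat\tau_j-h,\hat\tau_j,\hat\tau_j+h), & E&=\{x:\hat\tau_j\in\M(x)\}.
\label{eq:window}
\end{align}
Let $\Pi_\nu^\perp$ be the orthogonal projection onto $\nu^\perp$, and define
\[
y'(\phi)=\Pi_\nu^\perp y+\phi\,\nu/\|\nu\|_2^2,\qquad \cS=\{\phi:y'(\phi)\in E\}.
\]

\begin{thm}[Theorem~1 of \citealp{jfw}]
\label{thm:pval}
Let $\phi\sim\mathrm N(0,\sigma^2\|\nu\|_2^2)$. Whenever $\Pr(\phi\in\cS)>0$, so that the
$p$-value is defined,
\[
\mathrm{Pr}_{H_0}\big(|\nu^\top Y|\ge|\nu^\top y|\ \big|\ Y\in E,\
\Pi_\nu^\perp Y=\Pi_\nu^\perp y\big)=\Pr\big(|\phi|\ge|\nu^\top y|\ \big|\ \phi\in\cS\big).
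\]
\end{thm}

This holds for any detection method. Section~\ref{sec:proof-pval} gives the usual argument, for
which we claim no novelty. The substantial task is to find $\cS$, and the key to it is
$\cost(y'_{1:b}(\phi);u)$. Since $\|\nu\|_2^2=1/n+1/\tilde n$, we have
\begin{equation}
y'_t(\phi)=\begin{cases}y_t&\text{if }t\le a,\\ y_t+\delta&\text{if }a<t\le b,\end{cases}
\qquad\text{where}\quad\delta=\frac{\tilde n}{n+\tilde n}\,(\phi-\nu^\top y).
\label{eq:shift}
\end{equation}
Throughout, $\delta$ denotes this affine function of $\phi$.

\subsection{The existing computation of $\cost(y'_{1:s}(\phi);u)$}
\label{sec:existing}

\citet{jfw} apply \eqref{eq:op} to $y'(\phi)$. The inner minimum is then a function,
\begin{equation}
h_{s+1}(\phi)=\lambda+\min_v\cost(y'_{1:s}(\phi);v),
\label{eq:h}
\end{equation}
so that a plain list would double in length at each update. They therefore compute each $h_{s+1}$
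as a pruned lower envelope and feed it into all later updates.

Their count of $1+2+\cdots+n$ operations charges a constant for updating one piecewise quadratic
function. We use the same unit. An \emph{operation} is the addition of a quadratic to such a
function, its minimization over the level, or the pointwise minimum of two functions of one
variable. As in their theorem, the unperturbed function $\cost(y_{1:a};\cdot)$ is given. We count
arithmetic steps separately in Section~\ref{sec:S}.

\section{A closed form for $\cost(y'_{1:s}(\phi);u)$}
\label{sec:main}

\subsection{Cutting at the first changepoint}

For $a\le s\le b$, define
\begin{equation}
g_s(u,\phi)=\cost(y_{1:a};u)+\frac12\sum_{t=a+1}^{s}(y_t+\delta-u)^2,
\qquad A_s(\phi)=\min_v g_s(v,\phi),
\label{eq:g}
\end{equation}
and for $a\le r<s$ define
\begin{equation}
f_{r,s}(u,\phi)=A_r(\phi)+\lambda+\cost(y_{(r+1):s};u-\delta).
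\label{eq:f}
\end{equation}
Note that both cost functions here refer to the \emph{observed} data.

\begin{thm}
\label{thm:main}
Let $\C_s=\{g_s,f_{a,s},\ldots,f_{s-1,s}\}$, so that $\C_a=\{\cost(y_{1:a};u)\}$. For $a<s\le b$,
the $s-a+1$ members of $\C_s$ are piecewise quadratic in $(u,\phi)$, and
\begin{equation}
\cost(y'_{1:s}(\phi);u)=\min_{f\in\C_s}f(u,\phi).
\label{eq:main}
\end{equation}
Each $\C_s$ can be constructed from $\C_{s-1}$, and reaching $\C_b$ takes $\cO((b-a)^2)$
operations in all.
\end{thm}

With $a=\hat\tau_{j-1}$ and $b=\hat\tau_j$, this is Theorem~2 of \citet{jfw}, with an explicit
choice of collection. With $a=\hat\tau_j-h$, it is their extension to the window test
\eqref{eq:window}. The proof is in Section~\ref{sec:proof-main}, and Section~\ref{sec:example}
works through an example.

\subsection{Intuition for $g_s$ and $f_{r,s}$}

A segment with a free level does not notice when all of its observations are shifted together.
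Apart from the last segment, whose level is pinned at $u$, only a segment containing both $a$ and
$a+1$ can be affected by $\delta$. So we isolate the segment containing $a$. If it runs all the
way to $s$, we get $g_s$. If it stops at $r$, we pay $A_r(\phi)+\lambda$, and what remains is an
unperturbed problem in the variable $u-\delta$.

In contrast to the functions \eqref{eq:h}, no $A_r$ is defined in terms of another, and no two
functions of $\phi$ are compared during the construction. This is why nothing needs to be merged
or pruned.

\section{Worst-case bounds for characterizing $\cS$}
\label{sec:S}

The results of this section are consequences of Theorem~\ref{thm:main} and play no part in its
proof. Let $m$ be the length of the given list for $\cost(y_{1:a};\cdot)$. By
Section~\ref{sec:l0} we can take $m\le\max(a,1)$, and redundant entries may be dropped. An
\emph{arithmetic step} is one of $+,-,\times,\div$, a comparison, or a square root.

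\subsection{The size of the representation}

Minimizing \eqref{eq:main} over $u$ gives
\begin{equation}
\min_u\cost(y'_{1:s}(\phi);u)=\min\Big\{A_s(\phi),\ \min_{a\le r<s}
\Big[A_r(\phi)+\lambda+\min_w\cost(y_{(r+1):s};w)\Big]\Big\},
\label{eq:profile}
\end{equation}
in which each minimum over $w$ is a number.

\begin{prop}
\label{prop:size}
The collection $\C_b$ can be built in $\cO(n^3+mn)$ arithmetic steps, without square roots.
The function \eqref{eq:profile} is a minimum of at most $m(s-a+1)$ quadratics in $\phi$.
\end{prop}

Indeed, each $g_r$ is a list of $m$ quadratics, and completing the square in each entry turns it
into a list of $m$ quadratics for $A_r$. The rest of the construction consists of $\cO(n^2)$
updates \eqref{eq:op} on lists of length at most $n$.

The particular collection used by \citet{jfw} consists of $g_s$ and the functions
$h_{r+1}(\phi)+\frac12\sum_{t=r+1}^s(y_t+\delta-u)^2$ for $a\le r<s$. Formula \eqref{eq:profile}
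yields each $h_{r+1}$ in $\cO(n)$ operations, so we also recover their collection within the same
$\cO(n^2)$ bound. It shows that their nested envelopes are just minima of vertical translates of
$A_a,\ldots,A_r$, and Proposition~\ref{prop:size} bounds their size.

\subsection{Computing $\cS$}

Let $C_{\rm cut}(\phi)$ and $C_{\rm join}(\phi)$ be the least costs of fits to $y'(\phi)$ with and
without a changepoint at $b$, and let $C$ be the least cost of a fit to $y$. In case
\eqref{eq:neighbors}, $y'(\phi)-y$ is constant on each estimated segment, so the best fit to
$y'(\phi)$ with changepoints $\M(y)$ costs $C$ for every $\phi$. Hence, as in \citet{jfw},
\begin{equation}
\cS=\big\{\phi:C\le\min\{C_{\rm cut}(\phi),C_{\rm join}(\phi)\}\big\}
\quad\text{and}\quad
\cS=\big\{\phi:C_{\rm cut}(\phi)\le C_{\rm join}(\phi)\big\}
\label{eq:S}
\end{equation}
in cases \eqref{eq:neighbors} and \eqref{eq:window}, respectively. Ties are counted in $\cS$ here,
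which is harmless; see Section~\ref{sec:ties}. Let $\tilde m$ be the length of a given list for
$\cost(y_{T:(c+1)};\cdot)$, the cost of the data after $c$ read backwards.

\begin{prop}
\label{prop:S}
Let $L=n\tilde n(m+n)(\tilde m+\tilde n)$. Each set in \eqref{eq:S} is a union of $\cO(L)$
intervals, which can be found in $\cO(n^3+\tilde n^3+L\log L)$ arithmetic steps.
\end{prop}

Since $L\le T^4$, the conditioning set of either test can be computed in polynomially many
arithmetic steps on every dataset. The proof is in Section~\ref{sec:proof-S}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Other losses}
The proof of \eqref{eq:main} uses only that the loss depends on the residual. With infima in place
of minima, the identity therefore holds for any nonnegative loss $\rho(y_t-u)$, such as the
absolute or Huber loss.

\paragraph{Other contrasts}
Our argument uses the fact that $\nu$ is constant on each side of $b$, as it is in both tests of
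\citet{jfw}. Their recursion does not need this, and remains the appropriate tool for a general
direction $\nu$. Likewise, constraints on the levels, as in \citet{chen}, destroy the invariance
that we rely on.

\paragraph{Running time}
The quadratic bound in Theorem~\ref{thm:main}, like the original, counts operations on functions.
We do not claim a quadratic bound on arithmetic steps. The bounds of Section~\ref{sec:S} are for
the worst case, and we have not compared the two constructions empirically.

\appendix
\section*{Supplementary Materials}

\section{Proof of Theorem~\ref{thm:pval}}
\label{sec:proof-pval}

We follow \citet{lee} and \citet{jfw}, holding $\nu$ and $E$ at their observed values. Under
\eqref{eq:model} and $H_0$, the variable $\phi=\nu^\top Y$ is $\mathrm N(0,\sigma^2\|\nu\|_2^2)$
and is independent of $\Pi_\nu^\perp Y$. Conditioning on $\Pi_\nu^\perp Y=\Pi_\nu^\perp y$
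therefore leaves its law unchanged and makes $Y=y'(\phi)$. The event $Y\in E$ then reads
$\phi\in\cS$. \hfill$\square$

\section{Details for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

\paragraph{The identity}
Consider the fits to $y'_{1:s}(\phi)$ with last level $u$. Those with no changepoint in
$\{a,\ldots,s-1\}$ have level $u$ from time $a$ onward, so their least cost is $g_s(u,\phi)$.

Every other fit has a first changepoint $r$ in this set. Given $r$, it pays $\lambda$ and consists
of two parts that can be chosen independently. The left part is a fit to $y'_{1:r}(\phi)$ with no
changepoint in $\{a,\ldots,r-1\}$ and any last level, so its least cost is $A_r(\phi)$. The right
part is a fit to $y'_{(r+1):s}(\phi)$ with last level $u$. Subtracting $\delta$ from its data and
its levels changes no residual, so by \eqref{eq:shift} its least cost is
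$\cost(y_{(r+1):s};u-\delta)$. The total is $f_{r,s}(u,\phi)$, which proves \eqref{eq:main}.
(If $a=0$, then $r=0$ does not occur. In that case $f_{0,s}$ equals the left side of
\eqref{eq:main} plus $\lambda$, and including it changes nothing.)

\paragraph{The count}
Each cost function in \eqref{eq:g} and \eqref{eq:f} is a minimum of finitely many quadratics. This
property survives addition, affine substitution and minimization over the level, so all members
of $\C_s$ are piecewise quadratic. Store $f_{r,s}$ as the pair of univariate functions $A_r$ and
$\cost(y_{(r+1):s};\cdot)$. To pass from $\C_{s-1}$ to $\C_s$, minimize $g_{s-1}$ to get
$A_{s-1}$, add one square to $g_{s-1}$ to get $g_s$, start the new function $\cost(y_s;\cdot)$,
and apply \eqref{eq:op} once to each of the $s-a-1$ stored functions
$\cost(y_{(r+1):(s-1)};\cdot)$. This takes $3(s-a)$ operations, for a total of $3n(n+1)/2$.
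\hfill$\square$

\subsection{An illustration of Theorem~\ref{thm:main}}
\label{sec:example}

We revisit the example in the supplement of \citet{jfw}, where $y=(1,1,1,2,2,2)$,
$\lambda=\frac12$, $a=1$ and $b=3$. Here $A_1=0$ and $A_2=\delta^2/4$. Writing $z=1+\delta-u$, we
read off from \eqref{eq:g} and \eqref{eq:f} that
\[
g_3=\tfrac12(1-u)^2+z^2,\qquad
f_{1,3}=\tfrac12+\min\big\{z^2,\ \tfrac12+\tfrac12z^2\big\},\qquad
f_{2,3}=\tfrac14\delta^2+\tfrac12+\tfrac12z^2 .
\]
Their recursion, in which the shift $\delta$ is called $\phi$, produces
\[
g_3,\qquad \tfrac12+z^2,\qquad \min\big\{1,\ \tfrac12+\tfrac14\delta^2\big\}+\tfrac12z^2 .
\]
The same four quadratics occur in both collections, so the minima agree. The difference is the
placement of $1+\frac12z^2$, the cost with changepoints at both $1$ and $2$. Grouping by the last
changepoint compares it with a rival according to the value of $\delta$. Grouping by the first
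leaves only a comparison that is already made within $\cost(y_{2:3};\cdot)$.

\section{Details for Section~\ref{sec:S}}

\subsection{Proof of Proposition~\ref{prop:S}}
\label{sec:proof-S}

We use one standard fact about lower envelopes \citep{sharir}: the minimum of $k$ quadratics in
one variable has at most $2k-1$ pieces, and these can be found in $\cO(k\log(k+1))$ arithmetic
steps.

The proof of Theorem~\ref{thm:main} uses only that $\delta$ in \eqref{eq:shift} is affine in
$\phi$. It therefore applies to the reversed series $y'_{T:(b+1)}(\phi)$, whose last $\tilde n$
entries are shifted by $-n\delta/\tilde n$, and gives a collection $\tilde\C$ of $\tilde n+1$
functions. By Proposition~\ref{prop:size}, the two collections take $\cO(n^3+\tilde n^3+L)$ steps
to build. Splitting a fit at $b$ gives
\begin{align*}
C_{\rm cut}(\phi)&=\min_{f\in\C_b,\ \tilde f\in\tilde\C}\ \min_{u,u'}
\big\{f(u,\phi)+\tilde f(u',\phi)+\lambda\big\},\\
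C_{\rm join}(\phi)&=\min_{f\in\C_b,\ \tilde f\in\tilde\C}\ \min_{u}
\big\{f(u,\phi)+\tilde f(u,\phi)\big\}.
\end{align*}

Fix a pair $(f,\tilde f)$, and put $N=(m+n)(\tilde m+\tilde n)$. By \eqref{eq:g} and \eqref{eq:f},
$f=\alpha(\phi)+\beta(u,\phi)$, where $\alpha$ is a list of at most $m$ quadratics and $\beta$ is
a list of at most $m+n$ quadratics that are strictly convex in $u$. (For $f=g_b$, take
$\alpha=0$.) Decompose $\tilde f=\tilde\alpha+\tilde\beta$ likewise. Either inner minimum above
equals $\alpha+\tilde\alpha+\gamma$, where $\gamma$ is a list of at most $N$ quadratics in $\phi$,
one for each pair of entries of $\beta$ and $\tilde\beta$.

Superimposing the pieces of $\alpha$, $\tilde\alpha$ and $\gamma$, we find the $\cO(N)$ pieces of
their sum in $\cO(N\log N)$ steps. The quadratic on each piece is a sum of list entries, and so
is at least $\alpha+\tilde\alpha+\gamma$ on the whole line. Hence the sum is the minimum of these
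$\cO(N)$ quadratics.

Pooling over the $(n+1)(\tilde n+1)$ pairs expresses each of $C_{\rm cut}$ and $C_{\rm join}$ as a
minimum of $\cO(L)$ quadratics. In $\cO(L\log L)$ steps we can then divide the line into $\cO(L)$
intervals on which both are quadratic. On each interval, \eqref{eq:S} amounts to at most two
quadratic inequalities. \hfill$\square$

\subsection{Ties in \eqref{eq:S}}
\label{sec:ties}

The least cost of a fit to $y$ with changepoint set $P$ is
$\frac12y^\top(I-H_P)y+\lambda|P|$, where $H_P$ projects onto the vectors that are constant on the
segments of $P$. Different sets $P$ give different polynomials in $y$, so for almost every $y$
these costs are all distinct. The line $y'(\phi)$ passes through $y$, so along it any two of the
costs differ by a nonzero polynomial in $\phi$. Ties therefore occur at only finitely many $\phi$,
and do not affect the $p$-value. By continuity, $\cS$ also contains a neighborhood of
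$\nu^\top y$, so the condition $\Pr(\phi\in\cS)>0$ in Theorem~\ref{thm:pval} holds for almost
every $y$.

\end{document}
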